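# When Leveraged Nearest Neighbors Regularize Themselves: A Sharp Threshold on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class leveraged $k$-NN (MLNN) fits one voting coefficient per training example, with no penalty. Such a rule would be expected to learn the label noise unless boosting is stopped early. We ask what it learns when training is carried to the end, with nonnegative coefficients and no example voting for itself.

The answer depends on the smoothness of the kernel. In dimension $d$, with overlapping classes, Sobolev smoothness above $d/2$ makes the training risk control the test error uniformly over all nonnegative coefficients. For shrinking windows $(1-|u|^2)_+^\beta$, full training estimates the class posteriors consistently **if and only if** $\beta>(d-1)/2$. Finally, MLNN with a Gaussian kernel of any fixed width, run without a limit on the number of rounds, is Bayes consistent.

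## 1 Introduction

This paper is concerned with overfitting in prototype-based classification. Piro, Nock, Nielsen and Barlaud [1] attach a *leveraging coefficient* to each of the $m$ training examples, let the examples vote through a kernel, and fit the coefficients by boosting. They consider hard neighborhoods, Gaussian kernels and truncated Gaussian kernels. Related work [2,3,4] gives convergence rates under weak learning assumptions and uses the scores to estimate posteriors.

The literature offers two main ways of making boosting consistent: stopping it early [5,6,7], or penalizing the risk [8]. Recent results on implicit regularization [9] still select a predictor along a path, while in fixed dimension kernel estimators that fit the noise are inconsistent under broad conditions [10,11].

Leveraging has two features that suggest a third way. First, an example is not counted among its own neighbors [2, Fig. 1], a convention that we keep for every kernel. Second, the oracle of [1] picks the largest *signed* step, which keeps the coefficients nonnegative. The closest earlier work is the leave-one-out SVM of Weston [12,13], which builds on a bound of Jaakkola and Haussler [14] and has the same two features, with the hinge loss. The idea that they can replace a regularization parameter belongs to these authors, who support it with experiments and generalization bounds. Sign constraints are also known to regularize least squares [15]. However, we know of no consistency theorem for such leave-one-out objectives, nor of any description of the kernels for which they work.

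We prove consistency and locate its boundary. For the usual windows, the boundary is the critical index $(d-1)/2$ of Bochner–Riesz means [16]. Positive definiteness plays no role in it.

Sec. 2 sets up the problem and states three theorems, which are proved in the appendix. Sec. 3 applies them to common kernels, and Sec. 4 lists what remains open.

## 2 Method

### 2.1 Problem statement and notations

We observe $m$ i.i.d. examples $(x_i,c_i)$, with $x_i\in\mathcal X=[0,1]^d$ of law $\mu$ and $c_i\in\{1,\dots,C\}$, $C\ge2$. Let $y^{(c)}$ have entry $1$ at position $c$ and $-1/(C-1)$ elsewhere. The *class vector* $y_i=y^{(c_i)}$ lies in the space $\mathbb R^C_0$ of vectors with zero sum. We denote the posteriors by $\eta_c(x)$, and make the following *overlap assumption* throughout.

**(OA)** The density $p$ of $\mu$ is bounded away from $0$ and $\infty$, and $\eta_c(x)\ge\eta_0>0$ for all $x$ and $c$.

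No smoothness of $p$ or $\eta$ is assumed. We write "w.h.p." for "with probability tending to 1 as $m\to\infty$". Constants hidden in $\lesssim$ and $\asymp$ do not depend on $m$. Square brackets denote indicators, and $\|h\|_1=\sum_c\int|h_c|\,d\mu$.

### 2.2 The leveraged rule

Let $K(x,z)=\kappa((x-z)/r)$, where $\kappa(0)=1$ and the width $r=r_m$ is at most a constant $R$. The quantity $k=mr^d$ plays the role of the number of neighbors. We assume that it grows faster than every power of $\log m$. The rule of [1] is

$$h^\alpha(x)=\sum_{j=1}^m\alpha_jK(x,x_j)\,y_j .$$

It predicts the class of largest score, and estimates $\eta_c$ by $e^{h_c}/\sum_{c'}e^{h_{c'}}$. A *window of order* $\beta\ge0$ is a profile

$$\kappa(u)=g(|u|^2)\,(1-|u|^2)^\beta\,[\,|u|<1\,],$$

where $g$ is smooth and positive on $[0,1]$ and $g(0)=1$.

### 2.3 Multiclass surrogate risk

We absorb a factor $1/(C-1)$ of [1] into $\alpha$. The *edge* of example $i$ and the training risk are then

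$$\rho_i=\sum_{j\ne i}\alpha_jK(x_i,x_j)y_{jc_i}=h^\alpha_{c_i}(x_i)-\alpha_i,\qquad \varepsilon(\alpha)=\frac1m\sum_{i=1}^me^{-\rho_i}.$$

Let $G(x)$ be the geometric mean of the $\eta_c(x)$. Among zero-sum scores, the population risk $\mathbb E\,e^{-h_c(x)}$ is minimized by $h^*_c=\log(\eta_c/G)$. Its minimum is $\varepsilon^*=C\,\mathbb E\,G$.

We call $\alpha\ge0$ *fully trained* if $\varepsilon(\alpha)\le\inf_{\alpha'\ge0}\varepsilon(\alpha')+o_P(1)$. If $\|h^\alpha-h^*\|_1\to0$, the estimated posteriors converge in $L^1$, and so the classification error tends to the Bayes error.

### 2.4 MLNN without a stopping time

MLNN starts from $\alpha=0$. At each round it computes, for every $j$, the increment $\delta_j$ of $\alpha_j$ that minimizes $\varepsilon$, and applies the largest one [1, Eq. 21]. The coordinate just updated has $\delta_j=0$, so after the first round the largest step is never negative. We halt only if no step is positive.

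### 2.5 Properties of full training

The first theorem turns the training risk into a bound on the test error. Let $\psi(u)=e^{-u}-1+u$.

**Theorem 1.** *Let $\kappa$ be continuous and belong to the Sobolev space $H^s(\mathbb R^d)$, with $s>d/2$. Put $e_m=k^{-\frac{2s-d}{4s+2d}}\sqrt{\log m}$.*

*(i) W.h.p., simultaneously for all $\alpha\ge0$,*

$$\frac{\eta_0}{4}\left(\psi\big(\eta_0\|h^\alpha-h^*\|_1\big)+\frac{\|\alpha\|_1}{m}\right)\le\varepsilon(\alpha)-\varepsilon^*+O_P(e_m),\tag{1}$$

*where the remainder does not depend on $\alpha$. This remains true if each prototype has its own width in $[r,R]$, chosen from the data in any way.*

*(ii) If $\kappa$ is also nonnegative and integrable, and the common width $r$ tends to $0$, then $\inf_{\alpha\ge0}\varepsilon(\alpha)\to\varepsilon^*$ in probability. Hence every fully trained rule has $\|h^\alpha-h^*\|_1\to0$ in probability.*

A window of order $\beta$ is in $H^s$ exactly when $s<\beta+1/2$. The second theorem therefore shows that the exponent $d/2$ cannot be lowered in any dimension.

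**Theorem 2.** *Let $\kappa$ be a window of order $\beta$, and let $r\to0$.*

*(i) If $\beta>(d-1)/2$, every fully trained rule has $\|h^\alpha-h^*\|_1\to0$ in probability.*

*(ii) If $\beta\le(d-1)/2$, let $x$ and $c$ be uniform and independent, so that $h^*=0$ and $\varepsilon^*=1$. There are $a,\delta>0$ such that, w.h.p., $\inf_{\alpha\ge0}\varepsilon(\alpha)\le1-2a$, and every $\alpha\ge0$ with $\varepsilon(\alpha)\le1-a$ has*

$$\mu\{|h^\alpha|>\delta\}>\delta .$$

*Hence no fully trained rule estimates these posteriors consistently.*

Informally, removing the self-vote costs each prototype the equivalent of one example per unit of leverage. What it can gain from the noise comes from the part of its window that is finer than the spacing of the sample. This part has size

$$k^{\,((d-1)/2-\beta)/d}$$

in the same units. For $\beta=0$ this is the order of Beck's discrepancy bound for balls [17], whose Fourier method inspired Lemma 2 below.

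Since MLNN cannot undo a step, its limit need not be a minimizer, and it requires a separate argument.

**Theorem 3.** *Let $\kappa(u)=e^{-|u|^2/2}$, and fix any $r>0$. W.h.p. the iterates of MLNN converge to some $\alpha^\infty$. Moreover $\varepsilon(\alpha^\infty)\to\varepsilon^*$ and $\|h^{\alpha^\infty}-h^*\|_1\to0$ in probability.*

## 3 Examples

### 3.1 Common kernels

For $r\to0$, Theorems 1 and 2 give the exact dimensions in which full training estimates posteriors consistently under **(OA)**.

| Kernel | $\beta$ | Dimensions |
|---|---|---|
| Uniform vote in a ball | 0 | none |
| Gaussian truncated at a fixed multiple of its width | 0 | none |
| Epanechnikov | 1 | $d\le2$ |
| Biweight | 2 | $d\le4$ |
| Triweight | 3 | $d\le6$ |
| Gaussian, not truncated | – | all |

Thus truncating a Gaussian, however far out in its tail, destroys consistency.

### 3.2 Both restrictions are needed

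Take the Gaussian kernel, and let $\mathrm R_{ij}=K(x_i,x_j)y_{jc_i}$, diagonal included. By the Schur product theorem, $\mathrm R$ is almost surely positive definite. The minimizer of $\alpha^\top\mathrm R\alpha$ on the simplex then has $\mathrm R\alpha>0$. So with self-votes, nonnegative coefficients drive the risk to $0$.

Now forbid self-votes but allow signed coefficients, and suppose that every class is present. The determinant of $\mathrm R-I$ is analytic in the points. When all points coincide, the nonzero eigenvalues of $\mathrm R$ are at least $C/(C-1)$, so the determinant is not identically zero. Hence $(\mathrm R-I)\alpha=\mathbf 1$ is almost surely solvable, and the infimum is again $0$. Inequality (1) fails in both cases.

## 4 Conclusion

We have shown that nonnegative leveraging without self-votes needs neither a penalty nor a stopping time when the kernel is smooth enough, and we have found how smooth it must be. The results are asymptotic in fixed dimension, and they leave three questions open. Theorem 2(ii) concerns scores and posteriors, and does not decide whether the predicted label can remain consistent. We have not treated widths that depend on the query, as the $k$-NN truncation of [1] does. Finally, our proofs use **(OA)**, which excludes noise-free regions.

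## 5 Appendix

### 5.1 Proof of Theorem 1

An *atom* is a function $\kappa((\cdot-z)/r')$ with $z\in\mathcal X$ and $r'\in[r,R]$. Let $\mathcal F$ be the set of finite combinations $f$ of atoms such that $\int|f|\,d\mu\le1$ and the coefficients have $\ell_1$ norm at most $m$.

**Lemma 1.** *Let $(x_i,\xi_i)$ be i.i.d., with $\xi_i$ bounded and $\mathbb E[\xi_i\mid x_i]=0$. Then $\mathbb E\sup_{f\in\mathcal F}|\frac1m\sum_i\xi_if(x_i)|\lesssim e_m$.*

*Proof.* We use Bernstein's maximal inequality [19]. Given $N$ sums of independent centered terms bounded by $b$, each sum having variance at most $v$, the expected largest modulus is $\lesssim\sqrt{v\log2N}+b\log2N$.

Put $n=k^{(2s-d)/(2s+d)}$, so that $e_m=\sqrt{(\log m)/n}\to0$. Cut $\mathcal X$ into equal cubes $Q$ of side $\ell$, with $m\ell^d\asymp n$. Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto functions that are polynomials of degree $<s$ on each cube.

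On each cube, take a basis $\phi_{Q,l}$ of these polynomials, orthonormal for the uniform probability on $Q$. These functions are uniformly bounded. Hence the coefficients of $\Pi f$ have $\ell_1$ norm $\lesssim\ell^{-d}\int|f|\,dx\lesssim m/n$. Also

$$\mathbb E\max_{Q,l}\Big|\sum_i\xi_i\phi_{Q,l}(x_i)\Big|\lesssim\sqrt{n\log m}.$$

So $\Pi f$ contributes $O(e_m)$.

For an atom $u$, the Bramble–Hilbert lemma [18] and the Sobolev embedding give $\|u-\Pi u\|_{L^\infty(Q)}\lesssim\ell^{s-d/2}|u|_{H^s(Q)}$. Squaring and summing,

$$\sum_Q\|u-\Pi u\|^2_{L^\infty(Q)}\lesssim(\ell/r)^{2s-d}\asymp n^{-2}.$$

Thus $\sum_i\xi_i(u-\Pi u)(x_i)$ has terms $O(1/n)$ and variance $O(1/n)$. Since $\kappa$ is Hölder continuous, the atoms have an $m^{-2}$-net of size $m^{O(1)}$ in the uniform norm, and $\Pi$ is uniformly bounded in that norm. The expected supremum of this sum over all atoms is therefore $O(e_m)$. By the bound on the coefficients, $f-\Pi f$ also contributes $O(e_m)$. ∎

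*Proof of (i).* Write $f=h^\alpha-h^*$, $D=\|f\|_1$ and $S=\|\alpha\|_1/m$. Let

$$w_i=e^{-h^*_{c_i}(x_i)}\in[\eta_0,1/\eta_0],\qquad u_i=f_{c_i}(x_i)-\alpha_i .$$

Since $e^{-\rho_i}=w_ie^{-u_i}$, we have the identity

$$\varepsilon(\alpha)=\frac1m\sum_iw_i+\frac1m\sum_iw_i\alpha_i-\frac1m\sum_iw_if_{c_i}(x_i)+\frac1m\sum_iw_i\psi(u_i).\tag2$$

The first term is $\varepsilon^*+O_P(m^{-1/2})$, and the second is at least $\eta_0S$.

Below, $Z$ denotes nonnegative $O_P(e_m)$ variables that do not depend on $\alpha$. Note that $h^\alpha_c$ divided by $(1+\|h^*\|_1)(1+D+S)$ belongs to $\mathcal F$.

The variables $\xi_{ic}=w_i[c_i=c]-G(x_i)$ are centered given $x_i$. As $\sum_cf_c=0$, we have $w_if_{c_i}(x_i)=\sum_c\xi_{ic}f_c(x_i)$. By Lemma 1, the third term of (2) has modulus at most $Z(1+D+S)$.

For the fourth term, symmetrization and the contraction principle [19], followed by Lemma 1 with Rademacher signs, give

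$$\sup_{g\in\mathcal F,\,0\le t\le1}\left|\frac1m\sum_i[c_i=c]\,|g-th_c^*|(x_i)-\int\eta_c\,|g-th^*_c|\,d\mu\right|=O_P(e_m).$$

Rescaling and summing over $c$ yields $\frac1m\sum_i|u_i|\ge\eta_0D-S-Z(1+D+S)$. Now $\psi(u)\ge\psi(|u|)\ge0$, and $\psi$ is convex, increasing and 1-Lipschitz on $[0,\infty)$. By Jensen's inequality, the fourth term is at least

$$\frac{\eta_0}2\,\psi\Big(\frac1m\sum_i|u_i|\Big)\ge\frac{\eta_0}2\big(\psi(\eta_0D)-S-Z(1+D+S)\big).$$

Altogether,

$$\frac{\eta_0}2\big(\psi(\eta_0D)+S\big)\le\varepsilon(\alpha)-\varepsilon^*+Z(1+D+S).$$

Since $\eta_0D\le1+\psi(\eta_0D)$, inequality (1) follows on the event $Z\le\eta_0^2/4$. ∎

*Proof of (ii).* The lower bound on the infimum follows from (1). For the upper bound, the bounded functions $a_c=\frac{C-1}C\log(\eta_c/\eta_0)\ge0$ satisfy $\sum_ca_cy^{(c)}=h^*$. Take

$$\alpha_j=\frac{a_{c_j}(x_j)}{k\,p(x_j)\,\eta_{c_j}(x_j)\int\kappa}.$$

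Given example $i$, the edge $\rho_i$ is a sum of independent terms $O(1/k)$, with total variance $O(1/k)$. Its mean is $\frac{m-1}m\bar h_{c_i}(x_i)$, where $\bar h$ is the convolution of $h^*$, extended by zero, with the normalized kernel. By Bernstein's inequality, all edges are uniformly within $o_P(1)$ of their means. Since $\bar h$ is uniformly bounded and tends to $h^*$ in $L^1$, we get $\varepsilon(\alpha)\to\varepsilon^*$. ∎

### 5.2 Proof of Theorem 2

Let $\gamma=\beta+(d+1)/2$. The Fourier transform of $(1-|u|^2)_+^\beta$ is a positive multiple of $|\xi|^{-d/2-\beta}J_{d/2+\beta}(2\pi|\xi|)$ [16, Ch. IV]. Expanding $g$ at $1$ writes $\kappa$ as a combination of such functions, of orders $\beta,\beta+1,\dots$, plus a compactly supported remainder with as many derivatives as we wish. The asymptotics of Bessel functions then give

$$\hat\kappa(\xi)=|\xi|^{-\gamma}\big(a_0\cos(2\pi|\xi|-b_0)+O(1/|\xi|)\big),\qquad a_0\ne0.\tag3$$

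So $\kappa\in H^s$ exactly when $s<\beta+1/2$, and (i) follows from Theorem 1.

We now work in the setting of (ii), where $d/2<\gamma\le d$. Let $\nu(A,t)$ be the number of singular values of $A$ exceeding $t$. We use $\nu(A,t)\le\|A\|_F^2/t^2$ and Weyl's inequalities: both $\nu(A+A',t+t')$ and $\nu(AA',tt')$ are at most $\nu(A,t)+\nu(A',t')$.

**Lemma 2.** *Let $n/m$ and $M/m$ have positive finite limits. Let $A=(K(x'_i,x_j))$ be the $M\times n$ matrix built on independent uniform points. Put $\tau=(nr^d)^{1-\gamma/d}$ and $\sigma=\tau\sqrt{M/n}$. For each $\theta\in(0,1)$ there is $B=B(\theta)$, independent of the two limits, such that w.h.p.:*

*(a) $\nu(A,B\sigma)\le\theta n$. Also $\nu(A',B\tau)\le\theta n$ for $A'=(K(x_i,x_j))_{i,j\le n}$, with or without its diagonal.*

*(b) If $M\ge Bn$, then $\nu(A,\sigma/B)\ge(1-\theta)n$.*

*Proof.* Moving one point changes each count by at most 2. By McDiarmid's inequality, it suffices to prove the bounds in expectation, with $\theta/2$ in place of $\theta$. We may replace $K$ by its periodization on $\mathbb R^d/\mathbb Z^d$, since this changes $O(rn)=o(n)$ columns in expectation. Note that $\tau\ge1$ for large $m$, because $\gamma\le d$.

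The Fourier coefficients of $K$ are $\hat K(\xi)=r^d\hat\kappa(r\xi)$. The cosine in (3) has modulus at least $1/2$ on regularly spaced shells of thickness $\asymp1/r\to\infty$. Hence, for $\Lambda^d=Ln$ with $L>0$ fixed and $m$ large,

$$T(\Lambda):=\sum_{|\xi|>\Lambda}\hat K(\xi)^2\asymp L^{1-2\gamma/d}\,\frac{\tau^2}n,\qquad\sum_{|\xi|>\Lambda}\hat K(\xi)^4\lesssim\frac{T(\Lambda)^2}{Ln},\tag4$$

with constants independent of $L$.

Choose $\Lambda_0\asymp(\theta n)^{1/d}$ so that at most $\theta n/8$ frequencies have $|\xi|\le2\Lambda_0$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius 2. Let $e$ be $K$ minus the trigonometric polynomial with coefficients $\chi(\xi/\Lambda_0)\hat K(\xi)$. This polynomial is the convolution of $K$ with a function of bounded $L^1$ norm, so $\|e\|_\infty\lesssim1$. With (4), this gives

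$$n\|e\|_2^2+\|e\|_\infty^2\le C_\theta\tau^2 .\tag5$$

The matrix $E=(e(x'_i-x_j))$ differs from $A$ by rank at most $\theta n/8$, and $\mathbb E\|E\|_F^2\le C_\theta n\sigma^2$. This proves the first claim of (a). The second is proved in the same way, as the diagonal adds only $O(n)\lesssim n\tau^2$ to the squared norm.

For (b), take $\Lambda=(Ln)^{1/d}\ge2\Lambda_0$ and $T=T(\Lambda)$. Let $\tilde e\in L^2$ consist of the modes of $K$ with $|\xi|>\Lambda$. Put $\tilde E=(\tilde e(x_i'-x_j))$ and $F=\tilde E^\top E/M$.

Given $x_1,\dots,x_n$, the entry $F_{jl}$ is an average of $M$ independent terms of mean $(\tilde e*e)(x_j-x_l)$. This mean equals $T$ when $j=l$. The expected conditional variance is at most $T\|e\|_2^2/M$ off the diagonal, and at most $T\|e\|_\infty^2/M$ on it. By Parseval's identity, (4) and (5),

$$\frac{\mathbb E\|F-TI\|_F^2}{nT^2}\lesssim\frac1L+C_\theta L^{2\gamma/d-1}\frac nM .$$

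Taking $L$ large, and then $M/n$ large, gives $\mathbb E\,\nu(F-TI,T/3)\le\theta n/8$. With $t=\sqrt{8MT/\theta}$, we also have $\mathbb E\,\nu(\tilde E,t)\le MnT/t^2=\theta n/8$. Weyl's inequalities give

$$n=\nu(TI,2T/3)\le\nu(F-TI,T/3)+\nu(\tilde E,t)+\nu\big(E,MT/(3t)\big).$$

By (4), $MT/(3t)$ is at least $\sigma$ times a positive constant depending on $\theta$. Passing from $E$ to $A$ costs another $\theta n/8$, which proves (b). ∎

**Lemma 3.** *Let $c_1,\dots,c_n$ be independent uniform labels. Let $\mathcal U\subset\mathbb R^{n\times C}$ be independent of them, and be a union of at most $e^{\theta n}$ affine subspaces of dimension at most $3C\theta n$. Let $\phi:\mathbb R\to[0,1]$ be monotone. W.h.p., all $u\in\mathcal U$ satisfy*

$$\frac1n\sum_j\phi(u_{jc_j})\ge\frac1{nC}\sum_{j,c}\phi(u_{jc})-\omega(\theta),$$

*where the function $\omega$ depends only on $C$ and tends to $0$ with $\theta$.*

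*Proof.* The function $\phi$ is an average of indicators of half-lines and of constants, so it suffices to treat all half-lines at once. A family of $N$ affine functions of $N'$ variables has at most $\sum_{l\le N'}2^l\binom Nl$ sign vectors. Treating the endpoint of the half-line as one more variable, we find $\exp(O(n\theta\log(1/\theta)))$ possible arrays of indicators for small $\theta$. Hoeffding's inequality and a union bound conclude. ∎

For a subspace $U\subset\mathbb R^n$, let $U\otimes\mathbb R_0^C$ be the set of matrices with columns in $U$ and zero row sums.

**Step 1: the training risk falls below 1.** Let $\alpha$ minimize the coercive function $\varepsilon(\alpha)+\|\alpha\|_1/m$ over $\alpha\ge0$. Put

$$w_i=e^{-\rho_i},\qquad H_{jc}=\sum_{i\ne j}K(x_j,x_i)\,w_iy_{ic}.$$

Since $y_{ic_j}=y_{jc_i}$, the optimality conditions read

$$H_{jc_j}\le1\quad\text{for all }j,\tag6$$

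with equality when $\alpha_j>0$. Multiplying by $\alpha_j$ and summing gives $\sum_iw_i\log w_i=-\|\alpha\|_1\le0$. Hence

$$\frac1m\sum_i(\sqrt{w_i}-1)^2\le\frac1m\sum_i(w_i\log w_i-w_i+1)\le1-\varepsilon(\alpha).$$

Suppose that $\varepsilon(\alpha)>1-\zeta^4/4$, for a small constant $\zeta$. As $\varepsilon(\alpha)\le1$, Cauchy–Schwarz gives $\frac1m\sum_i|w_i-1|\le\zeta^2$. So $|w_i-1|\le\zeta$ outside a set $\Gamma$ of at most $\zeta m$ indices. We show that w.h.p. no such weights satisfy (6). The constants will be chosen in the order $(q,\lambda)$, $\theta$, $n/m$, $\zeta$.

Split the sample into $J=\{1,\dots,n\}$ and its complement $J^c$, of size $M=m-n$. Let $A$ be the $J\times J^c$ block of the kernel matrix, and $A'$ the $J\times J$ block without its diagonal. By Lemma 2(a), we can write $A=A_0+A_1$ and $A'=A_0'+A_1'$, where $A_0,A_0'$ have rank at most $\theta n$, $\|A_1\|\le B\sigma$ and $\|A_1'\|\le B\tau$.

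Let $U_\Gamma$ be spanned by the ranges of $A_0,A'_0$ and by the columns of $A_1,A_1'$ indexed by $\Gamma$. It depends only on $\Gamma$ and the points. If $\zeta$ is small, then $\dim U_\Gamma\le3\theta n$, and there are at most $e^{\theta n}$ possible sets $\Gamma$.

Let $Y$ have rows $y_i$, $i\in J^c$. Since $|y_i|^2\le2$, the rows of $H$ indexed by $J$ can be written

$$H_J=AY+u+\Delta,\qquad u\in U_\Gamma\otimes\mathbb R^C_0,$$

where

$$\|\Delta\|_F\le B\sigma\zeta\sqrt{2m}+2B\tau\sqrt{2n}\le\theta\sigma\sqrt n.\tag7$$

The last inequality holds once $n/m$, and then $\zeta$, are small.

*Claim.* There are $q,\lambda>0$, independent of the later constants, such that w.h.p., for every $\Gamma$ and every $u\in U_\Gamma\otimes\mathbb R_0^C$, at least $qn$ rows of $AY+u$ have an entry above $\lambda\sigma$.

To prove it, let $B_0=B(1/2)$ and take $M\ge B_0n$. Fix $\Gamma$ and $J'\subset J$ with $|J'|\le qn$. Let $P$ project onto the orthogonal complement of $U_\Gamma+\mathbb R^{J'}$. If $q+3\theta\le1/4$, Lemma 2(b) gives $\nu(PA,\sigma/B_0)\ge n/4$. Let $P'$ project onto the top $\lceil n/4\rceil$ right singular vectors of $PA$.

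The first column $v$ of $Y$ is independent of the points. Its entries are independent, centered and bounded, with variance $1/(C-1)$. So $\mathbb E|P'v|^2\ge n/(4C)$. By the Hanson–Wright inequality [20], $|P'v|^2\ge n/(8C)$ except with probability $2e^{-b_1n}$, where $b_1>0$ depends only on $C$. For $q$ and $\theta$ small in terms of $C$, a union bound gives

$$|PAv|\ge\frac{\sigma\sqrt n}{B_0\sqrt{8C}}\qquad\text{for all }\Gamma,J'.$$

If the claim fails for some $u$, let $J'$ be the set of rows with an entry above $\lambda\sigma$. The other rows sum to zero, so their entries have modulus at most $C\lambda\sigma$. Then $|PAv|\le C\lambda\sigma\sqrt n$, which is impossible for $\lambda<1/(CB_0\sqrt{8C})$. The claim is proved.

Now apply Lemma 3 to the labels in $J$, with $\phi=[\,\cdot>\lambda\sigma]$. W.h.p., at least $(q/C-\omega(\theta))n$ indices satisfy $(AY+u)_{jc_j}>\lambda\sigma$. We have $\sigma\ge\sqrt{M/n}\ge2/\lambda$ when $n/m$ is small. By (6), each of these indices then has $|\Delta_{jc_j}|>\lambda\sigma/2$. By (7), there are at most $4\theta^2n/\lambda^2$ of them. This is a contradiction for small $\theta$.

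Thus w.h.p. $\inf_{\alpha\ge0}\varepsilon(\alpha)\le1-2a$, with $a=\zeta^4/8$.

**Step 2: small scores cannot achieve this risk.** We choose a new constant $\theta$, and let $B=B(\theta)$. Draw $M=\lceil Bm\rceil$ auxiliary uniform points. Let $A$ be the kernel matrix between them and the whole sample, so that $n=m$ in Lemma 2. Write the kernel matrix of the sample, diagonal included, as $K_0+K_1$, with $\operatorname{rank}K_0\le\theta m$ and $\|K_1\|\le B\tau$.

For each set $\Gamma$ of at most $2\delta M$ auxiliary points, delete the corresponding rows of $A$. Let $W_\Gamma$ be spanned by the right singular vectors of the remaining matrix whose singular values are at most $\sigma/B$. If $\delta$ is small, there are at most $e^{\theta m}$ sets $\Gamma$, and Lemma 2(b) gives $\dim W_\Gamma\le2\theta m$. The space $U_\Gamma=\operatorname{range}K_0+K_1W_\Gamma$ then has dimension at most $3\theta m$.

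Apply Lemma 3 to the spaces $U_\Gamma\otimes\mathbb R_0^C$, with $\phi(t)=\min(e^{-t}/C,1)$. This function is 1-Lipschitz. By the inequality of arithmetic and geometric means, $\sum_c\phi(t_c)\ge1$ whenever $\sum_ct_c=0$.

W.h.p., the training sample is such that all these events have conditional probability above $1/2$. Fix such a sample, and any $\alpha\ge0$ with $\mu\{|h^\alpha|>\delta\}\le\delta$. By Markov's inequality, there is a choice of auxiliary points for which these events hold and $|h^\alpha|\le\delta$ at all auxiliary points outside an admissible set $\Gamma$.

Let $V$ have rows $\alpha_jy_j$, and let $V_1$ be its component orthogonal to $W_\Gamma\otimes\mathbb R^C_0$. The rows of $AV$ are the scores at the auxiliary points, so

$$\|V_1\|_F\le B\delta\sqrt M/\sigma=B\delta\sqrt m/\tau .$$

The scores at the training points therefore form a matrix $u+K_1V_1$, with $u\in U_\Gamma\otimes\mathbb R_0^C$ and $\|K_1V_1\|_F\le B^2\delta\sqrt m$. Since $\rho_i\le h^\alpha_{c_i}(x_i)$,

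$$\varepsilon(\alpha)\ge\frac Cm\sum_i\phi\big(h^\alpha_{c_i}(x_i)\big)\ge1-C\omega(\theta)-CB^2\delta .$$

This exceeds $1-a$ once $\theta$, and then $\delta$, are small.

Finally, zero-sum scores are a continuous function of the posteriors they define. Where $|h^\alpha|>\delta$, the estimated posterior is therefore bounded away from the uniform vector. ∎

### 5.3 Proof of Theorem 3

W.h.p. each class has at least two examples, so all steps are finite. The iterates $\alpha^t$ are nondecreasing and have risk at most 1. By (1) they are bounded, hence they converge. By (1) again, it suffices to show, for each $\theta>0$, that w.h.p. some iterate has risk below $\varepsilon^*+3\theta$. We adapt the greedy analysis of [5,6] to steps of one sign.

Gaussians of width $r$ centered in $\mathcal X$ span a dense subspace of $C(\mathcal X)$, and the vectors $y^{(c)}$ positively span $\mathbb R^C_0$. So some finite nonnegative combination of functions $K(\cdot,z)y^{(c)}$ has population risk below $\varepsilon^*+\theta$. Uniformly over $\mathcal X$, every point is within $o_P(1)$ of an example of each class. Moving the centers to such examples gives $\alpha^\circ\ge0$ such that w.h.p.

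$$\varepsilon(\alpha^\circ)\le\varepsilon^*+\theta,\qquad\|\alpha^\circ\|_1\le b,$$

for a constant $b\ge1$. Put

$$b_2=\frac{\min_{\mathcal X^2}K}{C-1},\qquad b_3=\frac{b_2^2\varepsilon^*}4,\qquad B=b\,e^{C/(b_3\theta)},\qquad S_t=b+\|\alpha^t\|_1 .$$

Consider a round with $S_t\le B$ and $\varepsilon(\alpha^t)\ge\varepsilon^*+3\theta$. All $o_P(1)$ terms below are uniform over such rounds. Let $\varphi_j$ be the risk as a function of the increment of $\alpha_j$. Put $g_j=-\varphi_j'(0)$ and $\delta=\max(0,\max_j\delta_j)$.

Each weight $w_j=e^{-\rho_j}$ is at most $e^B$. If $\delta_j>0$, then on $[0,\delta_j]$ we have $\varepsilon^*-o_P(1)\le\varphi_j\le1$, by (1). Therefore, w.h.p.,

$$2b_3\le b_2^2(\varphi_j-w_j/m)\le\varphi_j''\le\varphi_j\le1 .$$

It follows that $g_j\le\delta$ for all $j$, and that the round lowers the risk by at least $b_3\delta^2$.

Next, complete example $j$ with $C-1$ examples within $o_P(1)$ of it, one from each other class. Their values of $g$ sum to $o_P(1)$, because $\sum_cy^{(c)}=0$, the kernel is Lipschitz, the weights average at most 1, and the deleted diagonal terms are $O(e^B/m)$. Hence $-g_j\le(C-1)\delta+o_P(1)$. By convexity,

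$$2\theta\le\varepsilon(\alpha^t)-\varepsilon(\alpha^\circ)\le\sum_jg_j(\alpha_j^\circ-\alpha_j^t)\le C\delta S_t+o_P(1).$$

So w.h.p. $\delta\ge\theta/(CS_t)$. The algorithm does not halt, and the risk decreases by at least

$$\frac{b_3\theta}C\cdot\frac\delta{S_t}\ge\frac{b_3\theta}C\log\frac{S_{t+1}}{S_t}.$$

The total decrease is at most 1. By induction, $S_t\le B$ for as long as the risk is at least $\varepsilon^*+3\theta$. During this time each round increases $S_t$ by at least $\theta/(CB)$, so there are only finitely many such rounds. ∎
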